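# Cumulant Augmentation: Dimension Reduction with Few Labels for a Non-Gaussian Index

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much unlabeled covariates can improve sufficient dimension reduction under the linearity and constant variance conditions. Suppose that $n$ of $N$ observations in dimension $p$ are labeled. We assume that the index has fixed dimension, is visible to first or second order inverse regression, and is non-Gaussian in every direction, and that the covariates obey dimension-free moment and cumulant bounds. The minimax squared error then lies between constant multiples of $\min\{1,p/N+pe^{-Cn}\}$ and $\min\{1,p/N+pe^{-cn}\}$. Thus, with enough unlabeled data and no sparsity, the number of labels needed falls from order $p$ to order $\log p$. The estimator attaining this bound uses exhaustive search. A polynomial-time estimator has squared error of order $p/N$, with an explicit variance, when first order inverse regression sees the whole index, $n/\log p\to\infty$ and $N/p^k\to\infty$. Here $k$ is the highest cumulant order used. Non-Gaussianity cannot be dropped.

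## 1 Introduction

Sufficient dimension reduction looks for a $p\times d$ matrix $\beta$ such that an outcome $Y$ is independent of the covariates $X$ given the index $\beta^TX$. Sliced inverse regression (SIR) [2] estimates the span of $\beta$ under the linearity condition. Sliced average variance estimation (SAVE) [3] also uses the constant variance condition. Both conditions concern only the law of $X$, so observations without outcomes may carry information about $\beta$.

Kernel information augmentation (KIA) [1] was proposed for this purpose. Its main theorems state, for fixed $p$, that updating SIR or SAVE with $N$ covariate vectors lowers the variance by $3/(4N)$ times a fixed matrix. When $N\gg n$, this leaves the variance of order $1/n$.

Other work also stays at the labeled rate. Ma and Zhu [4] showed that the usual way of imposing the two conditions loses efficiency. Ma, Jiang and Henmi [5] used them to improve on the semiparametric efficient estimator that ignores them, at rate $n^{-1/2}$. Chakrabortty and Cai [7] gave a semi-supervised SIR based on imputation. Tian [8] estimated the covariate score from unlabeled data, with error bounds containing a term of order at least $\sqrt{p/n}$. For Gaussian covariates and bounded $d$ and signal strength, Lin et al. [6] showed that the minimax squared error is of order $\min(1,p/n)$.

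We therefore ask: *can the unlabeled sample set the rate, and how many labels are then needed?* For a non-Gaussian index and regular covariates, we show that the rate $p/N$ is attainable and optimal. Order $\log p$ labels are necessary and sufficient for a small error, and order $\log N$ labels give the rate of a fully labeled sample.

The covariates alone need not identify $\beta$, since many subspaces may satisfy both conditions. Our main observation is that, up to a fixed resolution, only polynomially many of the non-Gaussian ones can. Each can be located from the covariates, and the labels only have to choose among them.

Several ingredients are borrowed. The refinement step is a subspace version of FastICA [9], whose variances for independent components are given in [10]. Unlike that work and non-Gaussian component analysis [11], we do not assume that the index is independent of the remaining coordinates. Our counting argument adapts random contractions from tensor decomposition [12, 13]. We also use Minsker's matrix mean estimator [14] and the median of means [15]. Gains from a covariance spike aligned with the index are studied in [16], whereas our results allow identity covariance. Cumulants of an unlabeled pool are used in experiments with few labels in [17].

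**Notations and the identifiability condition.** We observe independent pairs $(X_i,Y_i)$, $i\le n$, and further independent covariates $X_{n+1},\dots,X_N$. The dimension $d<p$ is known. Let $Z=\Sigma^{-1/2}(X-\mu)$, where the mean $\mu$ and covariance $\Sigma$ are unknown. Let $(B,B_\perp)$ be an orthogonal matrix such that $B$ spans $\Sigma^{1/2}\beta$. Put $P=BB^T$, $Q=I-P$, $U=B^TZ$ and $V=B_\perp^TZ$. The linearity and constant variance conditions, assumed throughout, are

$$E(V\mid U)=0,\qquad E(VV^T\mid U)=I.\tag{1}$$

Only the span of $\beta$ is identifiable. Our loss is $\ell(\hat\beta,\beta)=\|\Pi_{\hat\beta}-\Pi_\beta\|_F^2$, where $\Pi_\beta$ is the orthogonal projection on that span.

For a tensor, $\|T\|$ is the supremum of $|T(x_1,\dots,x_j)|$ over unit vectors. For a matrix this is the operator norm. We write $T[x_1,\dots,x_{j-2}]$ for the matrix left after filling all but two arguments. For a symmetric matrix $M$, $\Phi(M)$ is the projection on its $d$ leading eigenvectors.

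## 2 Cumulant Augmentation of Inverse Regression

### 2.1 Algorithm and properties

Fix $k\ge3$. Let $T_j$ be the $j$th cumulant tensor of $Z$ and $F_j$ its $p\times p^{j-1}$ unfolding. Let $D_j$ be the $d\times d^{j-1}$ unfolding of the $j$th cumulant tensor of $U$.

For a matrix $G$ with columns $G_h$ and a tuple $a=(a_1,\dots,a_{j-2})$ of column indices, abbreviate $T_j[G_{a_1},\dots,G_{a_{j-2}}]$ to $T_j[G_a]$. Define

$$M(GG^T)=\sum_{j=3}^k\sum_aT_j[G_a]^2=\sum_{j=3}^kF_j\{(GG^T)^{\otimes(j-2)}\otimes I\}F_j^T.\tag{2}$$

Hats denote the same objects built from estimated tensors. Under (1), $P$ is a fixed point of $\Phi\circ M$ whenever $M(P)$ has rank $d$, and the derivative of this map vanishes there. Iterating the map therefore removes the error of a starting value.

Partition the range of $Y$ into nonempty slices $I_1,\dots,I_H$. Let $\psi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$ act on a symmetric matrix through its eigenvalues.

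**Algorithm 1** (cumulant augmentation of SIR)

*Step 1.* Put $n_0=\min(n,\lfloor\sqrt N\rfloor)$. From $X_{n_0+1},\dots,X_N$, compute the mean $\hat\mu$, covariance $\hat\Sigma$ and standardized cumulants $\hat T_j$ of the empirical law. Put $\hat Z=\hat\Sigma^{-1/2}(X-\hat\mu)$ and $\hat L=\max(1,\max_j\|\hat F_j\|)$.

*Step 2.* For each of the first $n_0$ pairs, form the $p\times H$ matrix $\xi$ with columns $1(Y\in I_h)\hat Z$. Arrange these in $\nu=\lfloor n_0/(k-2)\rfloor$ groups $\xi^{(i,1)},\dots,\xi^{(i,k-2)}$. With $\theta=\hat L^{-1}\sqrt{\log(2p)/\nu}$, compute

$$\tilde M=\sum_{j=3}^k\sum_a\Big\{\frac1{\nu\theta}\sum_{i=1}^\nu\psi\big(\theta\,\hat T_j[\xi^{(i,1)}_{a_1},\dots,\xi^{(i,j-2)}_{a_{j-2}}]\big)\Big\}^2,\tag{3}$$

and set $P_0=\Phi(\tilde M)$.

*Step 3.* Iterate $P_t=\Phi\{\hat M(P_{t-1})\}$ for $\lceil\log_2N\rceil+1$ steps. Return $\hat\beta=\hat\Sigma^{-1/2}\hat B$, where $\hat B$ is a basis of the last projection.

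For fixed $d,k,H$, the algorithm runs in polynomial time. To state its properties, put

$$m_h=E\{1(Y\in I_h)Z\},\qquad R_h=E\{1(Y\in I_h)(ZZ^T-I)\},$$

$$\Lambda_1=\sum_hm_hm_h^T,\qquad\Lambda_2=\sum_hR_h^2,\qquad\Gamma=\sum_{j=3}^kD_jD_j^T.$$

With $K,L\ge1$ and $0<\lambda,\kappa\le1$, we require the following.

- **(C1)** $K^{-1}I\preceq\Sigma\preceq KI$, and $E|v^TZ|^{2k}\le K$ for every unit vector $v$.
- **(C2)** $\Lambda_1+\Lambda_2\succeq\lambda P$.
- **(C3)** $\Gamma\succeq\kappa I_d$.
- **(C4)** $\|F_j\|\le L$ for $3\le j\le k$.

Condition (C2) is the usual coverage condition. It holds for some $\lambda$ if either SIR or SAVE recovers the whole subspace with these slices. Condition (C3) says that the index is non-Gaussian in every direction. For a fixed law with nonsingular covariance, (C1) and (C4) ask only for moments of order $2k$. Section 3.2 discusses these conditions further.

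Define the symmetric tensor polynomials $\alpha_s$, written as vectors, by the formal series

$$\sum_{s\ge0}\langle\alpha_s(u),t^{\otimes s}\rangle/s!=e^{t^Tu}/Ee^{t^TU}.$$

These are the Appell polynomials of $U$. Let

$$g(u)=\Gamma^{-1}\sum_{j=3}^kD_j\alpha_{j-1}(u)-u,\qquad\Omega=E\{g(U)g(U)^T\}.$$

**Theorem 1.** *Assume (1), (C1), (C3), (C4) and $\Lambda_1\succeq\lambda P$, with $d,k,H,K,L,\lambda,\kappa$ fixed. The dimension $p$ may vary. If $n/\log p\to\infty$ and $N/p^k\to\infty$, then with probability tending to one the output of Algorithm 1 satisfies $\operatorname{span}(\Sigma^{1/2}\hat\beta)=\operatorname{span}(B+B_\perp\hat A)$, where*

$$\Big\|\hat A-\frac1N\sum_{i=1}^NV_i\,g(U_i)^T\Big\|_F=o_P\big(\sqrt{p/N}\big).$$

*The vectorized leading term has mean zero and covariance $N^{-1}\Omega\otimes I_{p-d}$.*

The labels do not enter the leading term, and $n$ may be far smaller than $p$.

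For comparison with [1], take $\Sigma=I$ and normalize the upper $d\times d$ blocks of $\beta$ and $\hat\beta$ to be the identity. Let $\operatorname{vecl}$ vectorize the lower block, let $Q_L$ be the last $p-d$ rows of $Q$, and take $B=\beta(\beta^T\beta)^{-1/2}$.

**Corollary 1.** *For a fixed law as in Theorem 1 and any $N\ge n\to\infty$,*

$$\sqrt N\operatorname{vecl}(\hat\beta-\beta)\Rightarrow\mathcal N\Big(0,\;\{(\beta^T\beta)^{1/2}\Omega(\beta^T\beta)^{1/2}\}\otimes(Q_LQ_L^T)^{-1}\Big).$$

*The same limit holds, without the condition on $\Lambda_1$, when Step 3 starts from any consistent estimator, such as a consistent SAVE estimator.*

When $n/N\to0$, the update thus removes the entire order $1/n$ variance of SIR or SAVE. In the same regime, the reduction stated in [1] is a vanishing fraction of that variance.

### 2.2 Examples

For $d=1$ and $k=3$, we have $\Omega=(EU^4-1)/(EU^3)^2-1$. A centered exponential index gives $\Omega=1$. Each coordinate of $\hat A$ then has asymptotic variance $1/N$, whatever the link, provided SIR detects it.

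**Remark 1.** We do not use the variance identity of [1], which cannot hold in the generality stated there. Take $X\sim\mathcal N(0,I)$, $Y=\operatorname{sign}(X_1)$ and $N=n$. SIR with the sample covariance is then least squares. Each free coefficient has asymptotic variance

$$n^{-1}\frac{1-2/\pi}{2/\pi}=\frac{\pi/2-1}{n}.$$

Subtracting the stated $3/(4n)$ would make it negative.

## 3 Cumulant Augmentation at the Minimax Rate

### 3.1 Algorithm and properties

We now remove the restriction $N\gg p^k$ and allow the general coverage condition (C2). For a rank $d$ projection $P'$, define

$$\Delta(P')=\min\{\|M(P')-M_0\|:\ M_0=P'M_0P'\succeq\kappa P'\},$$

$$J(P')=\sum_h\big(|P'm_h|^2+\|P'R_hP'\|_F^2\big).$$

The first quantity uses only the covariates and measures whether $P'$ could be the index space. The second measures how much of the outcome $P'$ explains.

**Algorithm 2** (selection from an unlabeled list)

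*Step 1.* Reserve $\lfloor n/2\rfloor$ labeled pairs. From the other covariates, estimate $\mu,\Sigma,T_3,\dots,T_k$ by the median of means along a net of directions.

*Step 2.* From a fine net of rank $d$ projections, keep those with $\hat\Delta\le\kappa\tau/32$, where $\tau$ is a small constant. Let $\mathcal L$ be a maximal subset of these with pairwise distances at least $\tau$.

*Step 3.* Estimate $J$ on $\mathcal L$ from the reserved pairs. Start Step 3 of Algorithm 1 at the maximizer.

Appendix A.3 specifies these steps. Their tuning depends on $d,k,H,K,\lambda,\kappa$, but not on $L$.

**Theorem 2.** *Assume (1) and (C1)–(C4). There are $C,c>0$, depending only on $d,k,H,K,\lambda,\kappa$, such that Algorithm 2 satisfies*

$$E\,\ell(\hat\beta,\beta)\le C\Big(\frac pN+e^{-cn}\Big)\qquad\text{whenever }n\ge C\min(L^2\log p,\ p).$$

For $n\ge Cp$, the bound on $L$ plays no role. For bounded $L$, order $\log p$ labels suffice, and the next result shows that this cannot be improved.

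Let $\mathcal R(n,N,p)$ be the minimax risk for the loss $\ell$ over all laws that follow the index model and satisfy (1) and (C1)–(C4).

**Theorem 3.** *Fix $d$, $k\ge3$, $H\ge2^d$ and $L\ge1$. Fix $K$ sufficiently large and $\lambda,\kappa$ sufficiently small, in terms of $d$ and $k$. There are $C,c>0$ such that, for all $p>d$ and $N\ge n\ge1$,*

$$c\min\Big\{1,\frac pN+pe^{-Cn}\Big\}\le\mathcal R(n,N,p)\le C\min\Big\{1,\frac pN+pe^{-cn}\Big\}.$$

*If (C3) is deleted from the definition of the class, the minimax risk is at least $c\min(1,p/n)$ for every $N$.*

Setting $N=n$ gives the supervised rate $\min(1,p/n)$ in the same class. Once $n\ge C'\log N$, for a large constant $C'$, the risk is of order $\min(1,p/N)$, as if every observation were labeled. If $n\le c'\log p$, for a small constant $c'$, no amount of unlabeled data gives consistency.

### 3.2 The role of the conditions

**Remark 2.** Suppose $U$ has a moment generating function near zero. A unit vector $u$ lies in the kernel of $\Gamma$ for every $k$ exactly when all cumulants of order at least three vanish along $u$. This means that $u^TU$ is Gaussian and independent of $(I-uu^T)U$. Hence (C3) holds for some $k$ and $\kappa$ exactly when $U$ has no independent Gaussian component. For $d=1$, it excludes only the Gaussian index.

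**Remark 3.** Condition (C4) holds with $L$ independent of $p$ in two standard settings.

- $Z$ has independent coordinates with bounded $2k$th moments in some orthonormal basis $(o_i)$. Then $T_j=\sum_i\gamma_{ji}o_i^{\otimes j}$ and $\|F_j\|=\max_i|\gamma_{ji}|$.
- $Z$ satisfies a Poincaré inequality $\operatorname{var}f(Z)\le C_PE|\nabla f(Z)|^2$ with bounded $C_P$. Then $\|F_j\|\le(j-1)!\,C_P^{(j-1)/2}$, as shown in Appendix A.1.

**Remark 4.** Some dimension-free regularity is needed. Let $X$ be uniform on $\{\pm\sqrt p\,e_i\}$, let $\beta\in\{\pm p^{-1/2}\}^p$, and put $Y=U=\beta^TX$. Then $E(X\mid U)=U\beta$ and $E(XX^T\mid U)=I$. So (1) and (C2) hold, and so does (C3) with $k=4$. Each label reveals only one sign of $\beta$. Under the uniform prior, the risk is at least $1-(n/p)^2-1/p$ for every $N$. This example violates the dimension-free forms of both (C1) and (C4).

## 4 Conclusion

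Under (1) and (C1)–(C4) with fixed constants, unlabeled covariates change the rate of sufficient dimension reduction from $p/n$ to $p/N$, and logarithmically many labels are necessary and sufficient for this.

Three questions remain. Algorithm 2 takes exponential time, and we prove a polynomial-time guarantee only for $N\gg p^k$. We do not know whether order $\log p$ labels suffice without (C4). Finally, we do not claim that $\Omega$ is the efficient constant, so Algorithm 1 need not beat SIR when $N/n$ stays bounded.

## Appendix: Proofs

Constants $C,c$ depend only on $d,k,H,K,\lambda,\kappa$ unless stated otherwise. We write $O(x)$ for a matrix of norm at most $Cx$, and put $\delta=\max_j\|\hat T_j-T_j\|$.

### A.1 Preliminary lemmas

By Hölder's inequality and the moment–cumulant formula, (C1) gives $\|T_j\|\le C$. Two rank $d$ projections satisfy $\|P'-P\|=\|QP'\|$, and have orthonormal bases with $\|B'-B\|\le\sqrt2\|P'-P\|$.

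For $\delta\le1$ and matrices $G,\hat G$ with at most $\max(d,H)$ columns, each of norm at most 2, multilinearity gives

$$\|\hat M(\hat G\hat G^T)-M(GG^T)\|\le C(\delta+\|\hat G-G\|).\tag{4}$$

Let $W$ be a random vector with Appell polynomials $\alpha_s$, and let $\eta$ be a scalar random variable. Differentiating the formal series $\log Ee^{t^TW+x\eta}$ at $x=0$ gives

$$\operatorname{cum}(\eta,W,\dots,W)=E\{\eta\,\alpha_s(W)\},\qquad E\alpha_s(W)=0\qquad(s\ge1),\tag{5}$$

where $W$ appears $s$ times in the cumulant.

To verify the Poincaré bound in Remark 3, take $W=Z$ and $f_S=\langle\alpha_s,S\rangle$ for a symmetric tensor $S$ of order $s$. Then $\partial_if_S=s\langle\alpha_{s-1},S(e_i,\cdot)\rangle$. Iterating the Poincaré inequality, as in [18], gives $Ef_S^2\le C_P^s(s!)^2\|S\|_F^2$. Now apply Cauchy–Schwarz to (5) with $\eta=v^TZ$ and $s=j-1$.

**Lemma 1.** *For $3\le j\le k$, $T_j$ vanishes whenever at least $j-2$ arguments lie in the range of $P$ and at least one lies in the range of $Q$. Consequently $M(P)=B\Gamma B^T$. If $\Lambda=P\Lambda P\succeq\lambda P$, then $M(\Lambda)=PM(\Lambda)P\succeq\lambda^{k-2}\kappa P$. Moreover, $m_h=Pm_h$ and $R_h=PR_hP$.*

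*Proof.* By (1), mixed moments of $(U,V)$ with at most two $V$ factors equal those of $(U,V')$, where $V'$ is standard Gaussian and independent of $U$. The same is then true of cumulants with at most two $V$ entries. For $(U,V')$, every cumulant of order at least three with a $V'$ entry is zero. This proves the first claim.

It follows that $T_j[G_a]=PT_j[G_a]P$ whenever $G=PG$. The claims on $M$ follow from (2), since Kronecker products preserve the order of positive semidefinite matrices. The last claim follows from (1), since $\Pr(Y\in I_h\mid X)$ is a function of $U$. ∎

**Lemma 2.** *Let $M_0=PM_0P\succeq\gamma P$ for a rank $d$ projection $P$, and let $M'$ be symmetric with $\|M'-M_0\|\le\gamma/4$. Then $\|\Phi(M')-P\|\le2\|QM'P\|/\gamma$.*

*Proof.* By Weyl's inequality, the leading $d$ eigenvalues of $M'$ are at least $3\gamma/4$ and the others are at most $\gamma/4$. Write $M'B'=B'D$ for the leading eigenvectors. Then $QB'D=QM'PB'+QM'QB'$, so

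$$\tfrac34\gamma\|QB'\|\le\|QM'P\|+\tfrac14\gamma\|QB'\|.\qquad∎$$

Put $S_j=B_\perp^T\hat F_jB^{\otimes(j-1)}$ and $\zeta=\max_j\|S_j\|$. By Lemma 1, each column of $S_j$ has norm at most $\delta$, so $\zeta\le C\delta$.

**Lemma 3 (refinement).** *There are constants $r_0,\delta_0>0$ such that, if $\delta\le\delta_0$ and $\|P_0-P\|\le r_0$, the last projection in Step 3 of Algorithm 1 has range $\operatorname{span}(B+B_\perp A)$, with*

$$\Big\|A-\sum_jS_jD_j^T\Gamma^{-1}\Big\|\le C(\delta+N^{-1})(\zeta+N^{-1}).$$

*Proof.* Consider one step from $P'$, with $r=\|P'-P\|$ and $\delta$ both small. Choose a basis $B'=B+O(r)$, and put $W_{ja}=\hat T_j[B'_a]=T_j[B_a]+O(r+\delta)$.

Expand $B_\perp^TW_{ja}B$ in $B'-B$. In the part involving $T_j$, each term linear in $B'-B$ has $j-2$ arguments in the range of $P$ and one in the range of $Q$. It vanishes by Lemma 1. Therefore

$$B_\perp^TW_{ja}B=B_\perp^T\hat T_j[B_a]B+O\{(r+\delta)r\}.$$

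The first term on the right is a block of columns of $S_j$. Also $B_\perp^TW_{ja}B_\perp=O(r+\delta)$.

Write $M'=\hat M(P')=\sum W_{ja}^2$ in blocks relative to $(B,B_\perp)$. The preceding bounds give

$$M'_{21}=\sum_jS_jD_j^T+O\{(r+\delta)(r+\zeta)\},$$

while $M'_{11}-\Gamma$, $M'_{12}$ and $M'_{22}$ are $O(r+\delta)$. By Lemma 2,

$$\|\Phi(M')-P\|\le C_0\{\zeta+(r+\delta)r\}.\tag{6}$$

So the range of $\Phi(M')$ is $\operatorname{span}(B+B_\perp A)$, with $\|A\|$ at most twice this bound. Its invariance under $M'$ reads $M'_{21}+M'_{22}A=A(M'_{11}+M'_{12}A)$. Hence

$$A\Gamma=\sum_jS_jD_j^T+O\{(r+\delta)(r+\zeta)\}.\tag{7}$$

Choose $r_0\le1/(4C_0)$ small, and then $\delta_0\le r_0$ so that $C_0\zeta\le r_0/2$. By (6), the errors $r_t=\|P_t-P\|$ stay at most $r_0$ and satisfy $r_{t+1}\le r_t/2+C_0\zeta$. The penultimate error is thus at most $N^{-1}+2C_0\zeta$. Apply (7) to the last step. ∎

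The next lemma is the source of the logarithm.

**Lemma 4.** *Let $T_3,\dots,T_k$ be any symmetric tensors with $\|T_j\|\le C$ and $\|F_j\|\le L$. Let $\xi$ be a random matrix with at most $\max(d,H)$ columns, mean $G$, and $E\xi_h\xi_h^T\preceq2I$ for each $h$. Form (3) from these tensors and independent copies of $\xi$, with $\theta=L^{-1}\sqrt{\log(2p)/\nu}$. For each $\epsilon\in(0,1)$ there is $C_\epsilon$ such that $\nu\ge C_\epsilon L^2\log p$ implies*

$$\Pr\{\|\tilde M-M(GG^T)\|>\epsilon\}\le\epsilon.$$

*Proof.* Fix $j$ and $a$, and let $W=T_j[\xi^{(1,1)}_{a_1},\dots,\xi^{(1,j-2)}_{a_{j-2}}]$. By independence, $EW=T_j[G_a]$. The tensor product of these $j-2$ vectors has second moment matrix at most $2^{j-2}I$. So, for unit $v$,

$$E|Wv|^2\le2^{j-2}\sum_{l=1}^p\|T_j(v,e_l,\cdot)\|_F^2=2^{j-2}|F_j^Tv|^2\le2^{k-2}L^2.$$

Theorem 3.1 of [14] states that independent copies $W_i$ of a symmetric $p\times p$ matrix with $\|EW^2\|\le\sigma^2$ satisfy

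$$\Pr\Big\{\Big\|\frac1{\nu\theta}\sum_{i=1}^\nu\psi(\theta W_i)-EW\Big\|\ge s\Big\}\le2p\exp(-\nu\theta s+\nu\theta^2\sigma^2/2).$$

Here the right side is at most $2p$ raised to the power $1+2^{k-3}-s\sqrt{\nu/(L^2\log2p)}$. Take $s$ to be a small multiple of $\epsilon$, and take a union bound over the boundedly many pairs $(j,a)$. Since $\|EW\|\le C$, squaring and summing proves the lemma. ∎

**Lemma 5 (few candidates).** *Let $0<\tau\le1$. Any family $\mathcal L$ of rank $d$ projections with $\Delta(P')\le\kappa\tau/16$ and pairwise distances at least $\tau$ satisfies $\log|\mathcal L|\le C_\tau\min(L^2\log p,p)$.*

*Proof.* The bound $C_\tau p$ follows by a volume comparison for the bases, which lie in a ball of radius $\sqrt d$ in $\mathbb R^{pd}$.

For the other bound, form (3) from the true tensors and $\nu(k-2)$ artificial $p\times d$ matrices $\xi$. Take $\epsilon=\kappa\tau/16$ and $\nu=\lceil C_\epsilon L^2\log p\rceil$. Let $\Pr_G$ be the law under which these matrices are independent, each equal to $G$ plus independent standard Gaussian entries. The events

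$$\mathcal A_{P'}=\{\|\Phi(\tilde M)-P'\|\le\tau/4\},\qquad P'\in\mathcal L,$$

are disjoint.

Let $B'$ be an orthonormal basis of $P'$. Under $\Pr_{B'}$, Lemma 4 gives $\|\tilde M-M(P')\|\le\kappa\tau/16$ with probability at least $1/2$. Then $\tilde M$ is within $\kappa\tau/8$ of some $M_0=P'M_0P'\succeq\kappa P'$, so $\mathcal A_{P'}$ occurs by Lemma 2.

The likelihood ratio of $\Pr_{B'}$ to $\Pr_0$ has second moment $e^{\nu(k-2)d}$ under $\Pr_0$. By Cauchy–Schwarz,

$$\Pr{}_0(\mathcal A_{P'})\ge\tfrac14e^{-\nu(k-2)d}.$$

Summing over $P'$ gives $|\mathcal L|\le4e^{\nu(k-2)d}$. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

Steps 2 and 3 are orthogonally equivariant. The output is therefore affinely equivariant, and does not depend on which matrix is used to whiten the sample. We may thus take $X=Z=(U,V)$, and whiten by

$$\Psi=\begin{pmatrix}\Psi_{11}&0\\\Psi_{21}&\Psi_{22}\end{pmatrix},\qquad\Psi_{11}=\hat\Sigma_{UU}^{-1/2},\quad\Psi_{22}=\hat\Sigma_{V\cdot U}^{-1/2},\quad\Psi_{21}=-\Psi_{22}\hat\Sigma_{VU}\hat\Sigma_{UU}^{-1}.$$

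Here $\hat\Sigma_{V\cdot U}$ is the sample covariance of the residuals of $V$ regressed on $(1,U)$. Let $\mathbb E_N$ average over $i>n_0$, and note that $n_0=o(N)$.

*The starting value.* By (C1), the $s$th moment tensor has Frobenius norm at most $Cp^{s/2}$. For $s\le k$, its sample version has Frobenius error $O_P(\sqrt{p^s/N})$. The moment–cumulant formula shows that the unwhitened $j$th sample cumulant has Frobenius error $O_P(\sqrt{p^j/N})=o_P(1)$.

Also $\|\Psi-I\|=o_P(1)$ and $|\hat\mu|=o_P(1)$. Whitening multiplies an unfolding by $\Psi$ on the left and by a Kronecker power of $\Psi^T$ on the right. Hence $\delta=o_P(1)$, and $\hat L\le2L$ with probability tending to one.

Condition on $X_{n_0+1},\dots,X_N$. The matrices $\xi$ of Step 2 are independent, and their columns have means $m_h+o_P(1)$. Their second moments are at most $\Psi(I+\hat\mu\hat\mu^T)\Psi^T$, which is at most $2I$ with probability tending to one. Since $\nu/\log p\to\infty$, Lemma 4 and (4) give $\|\tilde M-M(\Lambda_1)\|=o_P(1)$. Lemmas 1 and 2 then give $\|P_0-P\|=o_P(1)$.

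*The expansion.* Write $\hat Z=(\hat U,\hat V)$. Applying (5) to the empirical law gives

$$S_j=\mathbb E_N\{\hat V\hat\alpha_{j-1}(\hat U)^T\},$$

where $\hat\alpha_{j-1}$ is the Appell polynomial of the empirical law of $\hat U$. The vector $\hat U$ is an affine function of $U$, and $\hat V$ is $\Psi_{22}$ times the least squares residual of $V$ on $(1,U)$. Because the residual projection is symmetric,

$$S_j=\Psi_{22}\,\mathbb E_N\{V\hat\rho_j(U)^T\},$$

where $\hat\rho_j(U)$ is the least squares residual of $\hat\alpha_{j-1}(\hat U)$ on $(1,U)$.

The polynomial $\hat\rho_j$ has degree at most $k-1$ in $d$ variables. Its coefficients are continuous functions of the sample moments of $U$ up to order $k$. By (5), they differ by $o_P(1)$ from those of $\rho_j(u)=\alpha_{j-1}(u)-D_j^Tu$.

For each monomial $q$ of degree at most $k-1$, (1) gives

$$E|\mathbb E_N\{Vq(U)\}|^2=\frac{(p-d)\,Eq(U)^2}{N-n_0}.\tag{8}$$

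Consequently $S_j=\mathbb E_N\{V\rho_j(U)^T\}+o_P(\sqrt{p/N})$ and $\zeta=O_P(\sqrt{p/N})$. Since $\Gamma^{-1}\sum_jD_j\rho_j=g$, Lemma 3 yields

$$A=\mathbb E_N\{Vg(U)^T\}+o_P(\sqrt{p/N}).$$

Undoing the whitening gives

$$\hat A=\Psi_{22}^TA(\Psi_{11}^T+\Psi_{21}^TA)^{-1}=A+o_P(\sqrt{p/N}).$$

The calculation in (8) shows that restoring the first $n_0$ summands changes the average by $o_P(\sqrt{p/N})$. These matrices have $d$ columns, so their operator and Frobenius norms are equivalent. Finally, (1) gives $\operatorname{cov}\operatorname{vec}\{Vg(U)^T\}=\Omega\otimes I$. This proves Theorem 1. ∎

For the corollary, let $\beta_L$ be the lower block of $\beta$ and put $C_L=(-\beta_L,I)$, so that $C_L\beta=0$. Then

$$\hat\beta_L-\beta_L=C_L\hat\beta=C_LB_\perp\hat A\{(\beta^T\beta)^{1/2}+o_P(1)\}.$$

Moreover $C_LB_\perp B_\perp^TC_L^T=I+\beta_L\beta_L^T=(Q_LQ_L^T)^{-1}$. Apply the central limit theorem. The starting value entered the expansion only through $\|P_0-P\|=o_P(1)$, which proves the last assertion. ∎

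### A.3 Proof of Theorem 2

Since $\ell\le2d$, we may assume $N\ge Cp$ for a large constant $C$. If a step is undefined, the algorithm returns an arbitrary subspace.

*Step 1: the tensors.* Split the unreserved covariates into two halves. The mean of the first half is within distance 1 of $\mu$, except with probability $Cp/N$. Condition on such a first half and subtract its mean from all the data. We may now assume $|\mu|\le1$, so that $E|v^TX|^{2k}\le C$ for unit $v$.

There is a net $\mathcal V$ of unit vectors, of size at most $e^{Cp}$, such that every symmetric tensor of order $j\le k$ satisfies

$$\|T\|\le C\max_{v\in\mathcal V}|T(v,\dots,v)|.\tag{9}$$

Indeed, polarization bounds $\|T\|$ by a constant times the supremum over the sphere, and $v\mapsto T(v,\dots,v)$ is $j\|T\|$-Lipschitz there. A sufficiently small constant mesh therefore works.

Divide the second half into an odd number $b\ge3$ of equal blocks, discarding any remainder, with $b\le Cp$ and $2^b\ge k|\mathcal V|$. Estimate each $E(v^TX)^j$, for $v\in\mathcal V$ and $1\le j\le k$, by the median of its block means. Let $e_0$ be the largest error.

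By Chebyshev's inequality, a block mean errs by more than $Ct\sqrt{p/N}$ with probability at most $t^{-2}$. For a median to do so, at least half the blocks must. Thus, for $t\ge4$,

$$\Pr\{e_0>Ct\sqrt{p/N}\}\le k|\mathcal V|\,2^bt^{-b}\le(4/t)^b.$$

It follows that $Ee_0^2\le Cp/N$.

For each $j$, fit a symmetric tensor that minimizes the largest discrepancy from these medians. By (9), it is within $Ce_0$ of the true moment tensor. Compute $\hat\mu$, $\hat\Sigma$ and the standardized cumulants $\hat T_j$ from the fitted moments.

For a small constant $c_0$ chosen below, the event $\mathcal E=\{e_0\le c_0\}$ fails with probability at most $Cp/N$. The tensor norm is multiplicative under tensor products and invariant under permutation of arguments. So, on $\mathcal E$,

$$|\hat\mu-\mu|+\|\hat\Sigma^{-1/2}-\Sigma^{-1/2}\|+\delta\le Ce_0.\tag{10}$$

*Step 2: the list.* By Lemma 1 and (4),

$$\Delta(P')\le C\|P'-P\|,\qquad|\hat\Delta(P')-\Delta(P')|\le C\delta$$

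for every $P'$. Given $\tau$, take the mesh of the net of projections and $c_0$ to be sufficiently small multiples of $\tau$. On $\mathcal E$, the net point nearest to $P$ is then kept, and every kept point has $\Delta\le\kappa\tau/16$. Hence some member of $\mathcal L$ is within $2\tau$ of $P$. By Lemma 5,

$$\log|\mathcal L|\le C_\tau\min(L^2\log p,p).\tag{11}$$

*Step 3: selection.* Put $\Lambda=\Lambda_1+\Lambda_2$. Lemma 1 gives $J(P)=\operatorname{tr}\Lambda$, while $J(P')\le\operatorname{tr}(P'\Lambda)$ for every $P'$. By (C2),

$$J(P)-J(P')\ge\lambda\operatorname{tr}\{(I-P')P\}\ge\lambda\|P'-P\|^2.$$

Since $|m_h|\le1$ and $\|R_h\|\le1$, we also have $J(P)-J(P')\le C_1\|P'-P\|$. Fix $\tau\le1$ so that $2C_1\tau\le\lambda r_0^2/2$.

For an orthonormal basis $B'$ of $P'$, $J(P')$ is the sum of squares of the $H(d+d^2)$ entries of $B'^Tm_h$ and $B'^TR_hB'$. Estimate these entries from the reserved pairs by the median of means of

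$$1(Y\in I_h)B'^T\hat Z\qquad\text{and}\qquad1(Y\in I_h)(B'^T\hat Z\hat Z^TB'-I).$$

Let $\hat J$ be the sum of squares of these estimates.

Condition on the unreserved data, on $\mathcal E$. By (C1) and (10), each entry has variance at most $C$ and bias at most $Cc_0$. Fix $\epsilon>0$ and use blocks of a sufficiently large constant size. By Chebyshev's inequality and the binomial bound above, each median is within $\epsilon+Cc_0$ of its target, except with probability $e^{-c_\epsilon n}$.

Take $\epsilon$ and $c_0$ small. By (11), the assumption on $n$ and a union bound,

$$\max_{P'\in\mathcal L}|\hat J(P')-J(P')|\le\lambda r_0^2/4$$

except with probability $e^{-cn}$. The maximizer $P_0$ then satisfies

$$\lambda\|P_0-P\|^2\le J(P)-J(P_0)\le2C_1\tau+\lambda r_0^2/2\le\lambda r_0^2.$$

Decrease $c_0$ if necessary so that $\delta\le\delta_0$ on $\mathcal E$. Lemma 3 and (10) show that the output has a basis

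$$\hat\Sigma^{-1/2}(B+B_\perp A)=\Sigma^{-1/2}B+O(e_0+N^{-1}).$$

The matrix $\Sigma^{-1/2}B$ spans $\beta$ and has least singular value at least $K^{-1/2}$. So $\ell\le C(e_0^2+N^{-2})$, outside events of total probability at most $Cp/N+e^{-cn}$. Taking expectations proves the theorem. ∎

### A.4 Proof of Theorem 3

Constants may now depend on $L$. For $n\ge C\log p$, the upper bound follows from Theorem 2 and $\ell\le2d$. For smaller $n$, we have $pe^{-cn}\ge1$ after decreasing $c$, so the bound is trivial.

*A family of laws.* Let $\varphi$ be the standard normal density. Choose a smooth, compactly supported $q$ such that $\int x^sq\varphi$ equals $0$ for $s=0,1,2$ and equals $1$ for $s=3$. This is possible because the four functionals are linearly independent.

Fix $\eta>0$ small and put $w=1+\eta q$. Then $1/2\le w\le2$, and $f=w\varphi$ is a density with mean 0, variance 1 and third cumulant $\eta$. Its cumulants of orders $3,\dots,k$ are at most 1 in absolute value.

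In each law below, $X$ has independent coordinates, each with density $f$ or $\varphi$, in an orthonormal basis extending $B$. Given $X$, the outcome has independent coordinates $Y_a\in\{-1,1\}$, $a\le d$, with

$$\Pr(Y_a=y\mid X)=\tfrac12\big(1+\tfrac y2\tanh U_a\big)\ge\tfrac14.$$

Encode its $2^d$ values by points in distinct slices.

Conditions (1) and (C4) hold by independence, and (C1) holds by Rosenthal's inequality. If every $U_a$ has density $f$, then (C3) holds with $\kappa=\eta^2$. The matrix $E(YU^T)$ is diagonal, with entries at least $c_1=\frac14\int x\tanh(x)\varphi(x)\,dx>0$. For unit $u\in\mathbb R^d$, Bessel's inequality on $\{-1,1\}^d$ gives

$$c_1^2\le\sum_a\Big(\sum_yy_a\,u^TB^Tm_y\Big)^2\le2^d\,u^TB^T\Lambda_1Bu.$$

So (C2) holds with $\lambda=2^{-d}c_1^2$.

*The term $pe^{-Cn}$.* Let every coordinate of $X$ have density $f$. Take $B=(e_1,\dots,e_{d-1},e_l)$, with $l$ uniform among the $p'=p-d+1$ values $d,\dots,p$. The law of the covariates does not depend on $l$. Decode $l$ by the projection nearest to the estimate. A decoding error costs loss at least $1/2$.

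Given the covariates, the labels take $2^{dn}$ values, so the probability of correct decoding is at most $2^{dn}/p'$. Each value has probability at least $4^{-dn}$ under every $l$. So the error probability is also at least

$$2^{dn}\,4^{-dn}(p'-1)/p'\ge2^{-dn}/2.$$

Use the first bound when $2^{dn}\le p'/2$ and the second otherwise. Since $p'\ge p/d$, the risk is at least $c\min(1,p4^{-dn})$.

*The term $p/N$.* Let $V$ be Gaussian and let each $U_a$ have density $f$. For $\sigma\in\{-1,1\}^{p-d}$, put $B_a=e_a$ for $a<d$, and

$$B_d=\sqrt{1-\epsilon^2}\,e_d+\frac\epsilon{\sqrt{p-d}}\sum_i\sigma_ie_{d+i}.$$

Relative to the product of the standard Gaussian and uniform laws, $(X,Y)$ has density

$$\prod_aw(B_a^Tx)\{1+\tfrac12y_a\tanh(B_a^Tx)\}.$$

This is bounded below and is Lipschitz in $B_d^Tx$. Changing one sign of $\sigma$ therefore gives $\chi^2$ divergence, and hence Kullback–Leibler divergence, at most $C\epsilon^2/(p-d)$ per observation.

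Reveal all $N$ outcomes and take $\epsilon^2=c\min\{1,(p-d)/N\}$ with $c$ small. By Pinsker's inequality, under the uniform prior every estimator of each $\sigma_i$ errs with probability at least $1/4$. Entry $(d+i,d)$ of $\Pi_\beta$ equals $\sigma_i\epsilon\sqrt{(1-\epsilon^2)/(p-d)}$. Summing the squared errors of these entries gives risk at least $c\epsilon^2\ge c'\min(1,p/N)$. Together with the previous bound, this proves the lower bound.

*Without (C3).* Repeat the last construction with $w\equiv1$. The covariates are then standard Gaussian for every $\sigma$, so only the $n$ labeled pairs contribute to the divergence. Taking $\epsilon^2=c\min\{1,(p-d)/n\}$ gives risk at least $c'\min(1,p/n)$ for every $N$. ∎
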